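\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newcommand{\sr}[1]{\lfloor #1\rceil^{1/2}}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[2]{\medskip\noindent\underline{\emph{Step #1.}} \emph{#2}\par}

\title{\large\bf Sharp Time Scale Separation for a Two-Layer Extremum Seeking Scheme\\ for Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremum seeking scheme of Grushkovskaya and Zuyev for nonholonomic systems is considered. It combines a dither of period $\mu$ with an oscillating tracking controller of sampling period $\varepsilon$ and gain $\gamma_1$. The largest order of $\varepsilon$ that guarantees practical stability is determined for quadratic-like costs, one pair of $C^2$ generating functions, integer ratios $\mu/\varepsilon$, and gains with $\varepsilon\le1/\gamma_1\ll\mu$. This order is $\mu^{7/6}$ if the dither frequencies are odd multiples of the same power of two, and $\mu^{3/2}$ for all other distinct integer frequencies. Below the threshold, practical exponential convergence holds under the one-step bracket generating condition. Above it, there are a system and a strongly convex quadratic cost whose minimizer is practically unstable for every gain in the stated range. It is also shown that the best order of accuracy of the scheme in this range is $\varepsilon^{1/3}$. Finally, non-sinusoidal tracking controls are constructed for which a prescribed accuracy requires only a fixed small ratio $\varepsilon/\mu$. The exact critical constant is computed in an example with the Brockett integrator.
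\end{abstract}

\section{Introduction}

Extremum seeking for a dynamic plant usually relies on a separation of time scales: the plant has to follow the probing signal closely enough to look like a static map~\cite{Kr00,Tan06,Durr17}. Stability theorems of this kind assert that some separation suffices. Quantitative estimates are available for contracting plants~\cite{BS13}, and an intermediate time scale can sometimes be eliminated~\cite{MNK25}. The amount of separation matters because it determines how fast the actuators must be.

A nonholonomic plant cannot be stabilized by a continuous time-invariant feedback~\cite{Bro83}. One can drive it directly by an oscillating output feedback, as Suttner does in~\cite{Sut20}. Grushkovskaya and Zuyev~\cite{GZ20} proposed a modular design instead. A Lie bracket extremum seeking law~\cite{Durr13,GZE18} of period $\mu$ generates a reference $\xi(t)$. A sampled oscillating feedback~\cite{ZuSIAM,GZ18} with period $\varepsilon$ and gain $\gamma_1$ makes the state $x(t)$ follow this reference. They proved exponential convergence to an arbitrary neighborhood of the minimizer. Their proof requires
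\begin{equation}\label{old}
\gamma_1\gtrsim\mu^{-1-\varsigma},\qquad \gamma_1\varepsilon\lesssim\mu^{1/2+\varsigma},\qquad\text{hence}\quad\varepsilon\lesssim\mu^{3/2+2\varsigma},
\end{equation}
with some $\varsigma>0$. Remark~3 of~\cite{GZ20} describes the bounds as conservative and singles out $\varepsilon<\mu$ as the essential requirement.

The goal of this paper is to find how far~\eqref{old} can be relaxed. We work with one pair of $C^2$ generating functions, $\mu/\varepsilon\in\mathbb N$, and $\varepsilon\le1/\gamma_1\ll\mu$. Let $k_1,\dots,k_n$ be the integer frequencies of the dither. We call them \emph{balanced} if they are odd multiples of the same power of two. The results are as follows.
\begin{itemize}
\item For unbalanced frequencies, such as $(1,2,3)$ used in~\cite{GZ20}, the exponent $3/2$ is sharp. A small constant $c$ in $\varepsilon\le c\mu^{3/2}$ ensures practical convergence. For $\varepsilon\ge\mu^{3/2}/c$, the scheme fails on a unicycle (with extra integrators if $n>3$) and a quadratic cost. Absence of low-order resonances does not help.
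\item For balanced frequencies, $\varepsilon\le c\mu^{7/6}$ suffices. The exponent $7/6$ is also sharp, and this is so for every system with a single nonholonomic constraint and every position of the minimizer. Thus no choice of integer frequencies makes $\varepsilon\ll\mu$ sufficient.
\item If the sinusoids in the tracking controller are replaced by suitable pulses, then $\varepsilon\le c\mu$ suffices for all frequencies.
\item At a given sampling period, the best order of accuracy of the original scheme is $\varepsilon^{1/3}$. The estimates in~\cite{GZ20} give at best $\varepsilon^{1/5}$.
\end{itemize}
The sufficiency of exponents larger than $3/2$ is due to~\cite{GZ20}. We are not aware of earlier necessary conditions on the separation for this scheme, or of convergence results with a smaller exponent. A sharp threshold for a different class of two-time-scale algorithms, namely stochastic approximations, is obtained in~\cite{SA26}. As in~\cite{GZ20}, we expand the solution over one sampling interval and then over one dither period. The difference is that the correlation of the tracking error with the dither is computed, whereas~\cite{GZ20} bounds this error in norm.

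Section~\ref{sec_prel} states the problem and explains the mechanism behind the exponents. The results are formulated in Section~\ref{sec_main} and applied to the Brockett integrator in Section~\ref{sec_ex}. Section~\ref{sec_concl} lists the cases left open. Appendix~A contains auxiliary lemmas, and Appendix~B contains the proofs of the theorems.

\section{Preliminaries}\label{sec_prel}
\subsection{Notations and Definitions}

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm;

$e_1,\dots,e_n$ is the standard basis of $\R^n$, and $I=(\delta_{ij})$ is the identity matrix;

$B_\delta(x^*)$ and $\overline{B_\delta(x^*)}$ are the open and closed balls of radius $\delta$ around $x^*$;

$L_fg=\frac{\partial g}{\partial x}f$ and $[f,g]=L_fg-L_gf$ for vector fields $f,g$; gradients are columns;

$\sr{a}={\rm sign}(a)|a|^{1/2}$ for $a\in\R$;

$t_l=l\varepsilon$, $l=0,1,\dots$, are the sampling instants.

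\begin{definition}[cf.~\cite{GZ20}]
A \emph{$\pi_\varepsilon$-solution} of the system $\dot x=f(x,u)$, $\dot\xi=g(x,t)$ with a feedback $u=\varphi(x,\xi,t)$ is an absolutely continuous pair $(x(t),\xi(t))$ such that
$$
\dot x(t)=f\big(x(t),\varphi(x(t_l),\xi(t_l),t)\big),\quad\dot\xi(t)=g(x(t),t)\quad\text{for }t\in[t_l,t_{l+1}).
$$
It is considered on its maximal interval of existence.
\end{definition}

\begin{definition}
A vector $k=(k_1,\dots,k_n)$ of distinct positive integers is \emph{balanced} if there is an integer $v\ge0$ such that all $k_j/2^v$ are odd integers. We put $\alpha(k)=7/6$ if $k$ is balanced, and $\alpha(k)=3/2$ otherwise.
\end{definition}

\subsection{Problem statement \& Main idea}

Consider the system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^mu_if_i(x),\qquad y=J(x),\qquad x\in D\subseteq\R^n,\quad m<n,
\end{equation}
where $D$ is a domain. We make the following assumptions.

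\smallskip
(A1) The vector fields $f_i\in C^2(D;\R^n)$ are linearly independent at each point. There are sets $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$, $|S_1|+|S_2|=n$, for which the matrix
$$
\mathcal F(x)=\Big(\big(f_i(x)\big)_{i\in S_1}\ \ \big([f_{\iota_1},f_{\iota_2}](x)\big)_{\iota=(\iota_1,\iota_2)\in S_2}\Big)
$$
is invertible in $D$. The row of $\mathcal F^{-1}(x)$ with index $\iota\in S_2$ is denoted by $\ell_\iota(x)$.

\smallskip
(A2) The cost $J\in C^2(D;\R)$ takes values in an open interval $\mathcal Y\subseteq\R$. For some $x^*\in D$, $J^*=J(x^*)$ and $\sigma_1,\sigma_2,\sigma_3>0$, it satisfies in $D$
$$
\sigma_1\|x-x^*\|^2\le J(x)-J^*\le\sigma_2\|x-x^*\|^2,\qquad\|\nabla J(x)\|^2\ge\sigma_3(J(x)-J^*).
$$

The scheme of~\cite{GZ20}, recalled in Section~\ref{sec_design}, has three short time scales: the sampling period $\varepsilon$, the tracking time $1/\gamma_1$, and the dither period $\mu$. We assume that they are ordered as
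\begin{equation}\label{order}
0<\varepsilon\le\frac1{\gamma_1}\le c\mu,\qquad\mu\le c,\qquad\frac\mu\varepsilon\in\mathbb N,
\end{equation}
with a small $c>0$. The parameters chosen in the proof in~\cite{GZ20} satisfy~\eqref{order} when $\mu$ is small.

\begin{problem}
For given dither frequencies, find the least $\alpha$ such that~\eqref{order} and $\varepsilon\le c\mu^\alpha$ ensure practical exponential convergence to $x^*$ for all systems and costs satisfying (A1), (A2). The constant $c$ may depend on the system, the cost, and the ball of initial states.
\end{problem}

The answer is suggested by two informal observations.

(1) \underline{The ripple is rectified.} The reference $\xi$ oscillates with amplitude of order $\sqrt\mu$ and moves by about $\varepsilon/\sqrt\mu$ in one sampling interval. To follow it in a bracket direction, $x$ runs along loops of size $A=(\varepsilon/\sqrt\mu)^{1/2}$. The center of a loop is displaced by an amount proportional to $|\ell_\iota\dot\xi|^{1/2}$. This rectified signal may contain the dither frequencies, and the outer loop then treats it as gradient information. Its size relative to the dither is $A/\sqrt\mu=(\varepsilon/\mu^{3/2})^{1/2}$.

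(2) \underline{Symmetry removes only the leading term.} For balanced frequencies, the rectified signal is orthogonal to the dither. However, the phase of the dither changes by $O(\varepsilon/\mu)$ during a loop. This leaves a correlation of relative size $(\varepsilon/\mu)A/\sqrt\mu=(\varepsilon/\mu^{7/6})^{3/2}$. Its component along the bracket has a definite sign and cannot vanish.

\section{Main results}\label{sec_main}
\subsection{Control design}\label{sec_design}

Let the generating functions $g_1,g_2\in C^2(\mathcal Y;\R)$ satisfy $g_1'g_2-g_1g_2'\equiv\gamma_2>0$. Equivalently, $g_1=r\sin\phi$ and $g_2=r\cos\phi$ with $r>0$ and $r^2\phi'\equiv\gamma_2$. Standard examples are $(y,1)$ and $(\sin y,\cos y)$. For distinct $k_1,\dots,k_n\in\mathbb N$, the extremum seeking component is
\begin{equation}\label{outer}
\begin{aligned}
\dot\xi&=\frac1{\sqrt\mu}\,w\Big(\frac t\mu,J(x)\Big),\qquad\xi(0)=x(0)=x^0,\\
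w_j(s,y)&=2\sqrt{\pi k_j}\,\big(g_1(y)\cos2\pi k_js+g_2(y)\sin2\pi k_js\big)\\
&=2\sqrt{\pi k_j}\,r(y)\sin\big(2\pi k_js+\phi(y)\big),\qquad j=1,\dots,n.
\end{aligned}
\end{equation}
For $t=t_l+\varepsilon\tau$, $\tau\in[0,1)$, the tracking component is
\begin{equation}\label{inner}
\begin{aligned}
u_i&=\sum_{j\in S_1}\delta_{ij}a_j+\frac1{\sqrt\varepsilon}\sum_{\iota\in S_2}\Big(\delta_{i\iota_1}\sr{a_\iota}P_\iota'(\tau)+\delta_{i\iota_2}|a_\iota|^{1/2}Q_\iota'(\tau)\Big),\\
a&=\gamma_1\mathcal F^{-1}(x(t_l))\big(\xi(t_l)-x(t_l)\big).
\end{aligned}
\end{equation}
The controller of~\cite{GZ20} corresponds to the \emph{sinusoidal loops}
\begin{equation}\label{sine}
P_\iota(\tau)=\frac{\sin2\pi\kappa_\iota\tau}{\sqrt{\pi\kappa_\iota}},\qquad Q_\iota(\tau)=\frac{1-\cos2\pi\kappa_\iota\tau}{\sqrt{\pi\kappa_\iota}},
\end{equation}
with distinct $\kappa_\iota\in\mathbb N$.

We also introduce \emph{shaped loops}. Fix nonzero functions $\chi_\iota\in C_c^\infty(0,1)$ with disjoint supports, and put
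\begin{equation}\label{shaped}
P_\iota=\prod_{j=1}^n\Big(\frac{d^2}{d\tau^2}+\Big(\frac{2\pi k_j\varepsilon}{\mu}\Big)^2\Big)\chi_\iota,\qquad Q_\iota=-\frac{P_\iota'}{\int_0^1P_\iota'(\tau)^2d\tau}.
\end{equation}
Their spectra vanish at the dither frequencies. The idea of placing spectral zeros in this way comes from input shaping~\cite{SS90}.

\subsection{Stability conditions}

Throughout the rest of the paper, $\varrho=\sqrt\mu+\varepsilon/\mu$.

\begin{theorem}\label{thm_stab}
Let (A1) and (A2) hold, and let $0<\delta<\sqrt{\sigma_1/\sigma_2}\,{\rm dist}(x^*,\partial D)$. There exist $c,C>0$ with the following property. Suppose that~\eqref{order} holds and that either
\begin{itemize}
\item[(a)] the sinusoidal loops~\eqref{sine} are used and $\varepsilon\le c\mu^{\alpha(k)}$, or
\item[(b)] the shaped loops~\eqref{shaped} are used.
\end{itemize}
Then every $\pi_\varepsilon$-solution of~\eqref{sys}, \eqref{outer}, \eqref{inner} with $x^0\in\overline{B_\delta(x^*)}$ exists for all $t\ge0$, and
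\begin{equation}\label{decay}
\|x(t)-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda t}+C\varrho,
\end{equation}
where $\beta=2\sqrt{\sigma_2/\sigma_1}$ and $\lambda=\gamma_2\sigma_3/4$.
\end{theorem}

\begin{remark}
In case (a), $\varrho\to0$ as $\mu\to0$. In case (b), a prescribed accuracy is achieved with one fixed ratio $\varepsilon/\mu$ for all small $\mu$. The proof also gives $\|u\|=O(\varepsilon^{-1/2}\mu^{-1/4})$. At the largest allowed $\varepsilon$, this is $O(\mu^{-1})$ for unbalanced frequencies, $O(\mu^{-5/6})$ for balanced ones, and $O(\mu^{-3/4})$ for shaped loops.
\end{remark}

\subsection{Lower bounds}

The counterexamples use the costs
\begin{equation}\label{quad}
J(x)=J^*+\tfrac12(x-x^*)^\top H(x-x^*),\qquad H=H^\top>0,\quad J^*\in\mathcal Y.
\end{equation}
If necessary, $D$ is reduced to a ball around $x^*$ on which $J$ takes values in $\mathcal Y$. Then (A2) holds.

\begin{definition}\label{def_unst}
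The point $x^*$ is \emph{practically unstable above the order $\mu^\alpha$} if there exist $R,c,C>0$ and a nonempty open cone $\mathcal C\subset\R^n$ with the following property. For all $(\mu,\gamma_1,\varepsilon)$ satisfying~\eqref{order} and $\varepsilon\ge\mu^\alpha/c$, every $\pi_\varepsilon$-solution with
$$
x^0-x^*\in\mathcal C,\qquad C\varrho\le\|x^0-x^*\|\le R
$$
satisfies $\|x(t)-x^*\|>R$ at some $t>0$.
\end{definition}

The main result is that neither exponent in Theorem~\ref{thm_stab}(a) can be lowered.

\begin{theorem}\label{thm_unst}
Consider the scheme~\eqref{outer}--\eqref{sine} with $n\ge3$ and any $g_1,g_2,k,\kappa_\iota$ as in Section~\ref{sec_design}.
\begin{itemize}
\item[(a)] Let $k$ be balanced. Let~\eqref{sys} be any system satisfying (A1) such that $S_1=\{1,\dots,m\}$ and some index is the first entry of exactly one pair in $S_2$ (the latter is automatic for $n=m+1$). Then, for every $x^*\in D$ and $J^*\in\mathcal Y$, there is a cost~\eqref{quad} for which $x^*$ is practically unstable above the order $\mu^{7/6}$.
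\item[(b)] Let $k$ be unbalanced. Choose distinct indices $i,j,o$ such that $k_i$ is divisible by a higher power of two than $k_j$. Consider the unicycle
\begin{equation}\label{uni}
\dot x_i=u_1\cos x_o,\qquad\dot x_j=u_1\sin x_o,\qquad\dot x_o=u_2,
\end{equation}
where each of the other $n-3$ coordinates is an integrator with its own input, $S_1=\{1,\dots,n-1\}$, and $S_2=\{(1,2)\}$. Then there are $x^*\in\R^n$ and a cost~\eqref{quad} for which $x^*$ is practically unstable above the order $\mu^{3/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\varepsilon\asymp\mu^\alpha$ with $1<\alpha<\alpha(k)$, and let $\mu\to0$ subject to~\eqref{order}. Then $\varepsilon/\mu$, $\varrho$, and the tracking error $x-\xi$ up to the exit time all tend to zero. Nevertheless, in the examples of Theorem~\ref{thm_unst}, solutions starting arbitrarily close to $x^*$ leave a fixed ball. Hence the answer to Problem~1 is $\alpha(k)$. This is consistent with~\cite[Theorem~1]{GZ20}, which asserts convergence for sufficiently small $\varepsilon$.
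\end{remark}

The last result concerns the accuracy available at a given sampling period.

\begin{theorem}\label{thm_acc}
Let (A1) and (A2) hold, let the loops~\eqref{sine} be used, and let $\overline{B_R(x^*)}\subset D$. There exist $c,c_1>0$ such that, under~\eqref{order}, every $\pi_\varepsilon$-solution with $x(t)\in\overline{B_R(x^*)}$ for all $t\ge0$ satisfies
$$
\limsup_{t\to\infty}\|x(t)-x^*\|\ge c_1\varepsilon^{1/3}.
$$
Conversely, for every sufficiently small $\varepsilon$, one can choose $\mu$ and $\gamma_1$ so that Theorem~\ref{thm_stab}(a) applies with $\varrho=O(\varepsilon^{1/3})$.
\end{theorem}

For comparison, the estimates in~\cite{GZ20} give a residual of order $\mu^{\min\{\varsigma,1/2\}}$ under~\eqref{old}. The best choice, $\varsigma=1/2$, yields $\varepsilon^{1/5}$. All three theorems are proved in Appendix~B.

\section{Example}\label{sec_ex}

Consider the Brockett integrator
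$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1x_2-u_2x_1,
$$
with $S_1=\{1,2\}$ and $S_2=\{(1,2)\}$. Here $\ell_{12}(x)=\frac12(x_2,-x_1,-1)$. As in~\cite{GZ20}, take $g_1(y)=y$, $g_2(y)=1$, and $\kappa_{12}=4$. Then $\gamma_2=1$, $r=\sqrt{1+y^2}$, and $\phi=\arctan y$. We use the period map~\eqref{final} and the matrices $M_0,M_1$ defined in~\eqref{M}.

\emph{An exact threshold.} Let $k=(3,2,1)$ and $J(x)=\|x\|^2+J^*$. At $x=0$,
$$
|\ell_{12}w|^{1/2}=\pi^{1/4}r^{1/2}|\sin(2\pi s+\phi)|^{1/2}.
$$
This function has only even harmonics, so it correlates only with the second component of the dither. Formula~\eqref{rec} gives its second harmonic, and we obtain
$$
M_0(0,y)=b(y)e_2e_2^\top,\qquad b(y)=\frac{\sqrt2\,\pi^{1/4}}5\,\frac{y^2-1}{(1+y^2)^{3/4}}\int_0^1|\sin2\pi s|^{1/2}ds.
$$
Let $\mu\to0$, $\gamma_1\mu\to\infty$, and $\varepsilon/\mu^{3/2}\to L<\infty$, with $\gamma_1\varepsilon\le1$ and $\mu/\varepsilon\in\mathbb N$. After the initial transient, the points $z_\nu=\xi(\nu\mu)$ satisfy
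$$
z_{\nu+1}=z_\nu+2\mu\Big({\rm diag}\big(-1,\ b(J^*)\sqrt L-1,\ -1\big)+o(1)\Big)z_\nu+O(\mu\varrho).
$$
The term $o(1)$ tends to zero as the parameters approach their limits and $z_\nu\to0$.

If $b(J^*)\sqrt L<1$, the linear part is a contraction. Hence~\eqref{decay} holds near the origin with some $\beta,\lambda>0$. If $b(J^*)\sqrt L>1$, the quadratic form with matrix ${\rm diag}(-1,1,-1)$ increases by at least ${\rm const}\cdot\mu\|z_\nu\|^2$ per period while $C\varrho\le\|z_\nu\|\le2R$, for suitable $C,R$. Solutions then escape as in Step~6 of Appendix~B.

For $J=\|x\|^2+2$ we have $b(2)\approx0.2577$. Local practical stability is therefore lost at
$$
\varepsilon\sim b(2)^{-2}\mu^{3/2}\approx15.06\,\mu^{3/2}.
$$

\emph{Balanced frequencies.} Now let $k=(1,3,5)$. By Theorem~\ref{thm_stab}(a), the same cost is minimized for every finite $L$ once $\mu$ is small. On the other hand, $\sr{\ell_{12}(0)w}$ contains only multiples of the frequency $5$. Together with Lemma~\ref{lem_pos}, this gives $M_1(0,y)=-\tilde b(y)e_3e_1^\top$ with $\tilde b(y)>0$. Let $H$ be the Hessian of
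$$
J(x)=\|x\|^2-x_1x_3.
$$
Then $M_1(0,0)He_3=\tilde b(0)e_3$. By Step~6, the origin is practically unstable above the order $\mu^{7/6}$ for this cost. With the shaped loops, Theorem~\ref{thm_stab}(b) covers both costs and both frequency vectors under~\eqref{order} alone.

\section{Conclusions \& Future work}\label{sec_concl}

In the range~\eqref{order}, the scheme of~\cite{GZ20} needs $\varepsilon\lesssim\mu^{3/2}$ or $\varepsilon\lesssim\mu^{7/6}$ in the worst case, depending on the powers of two that divide the dither frequencies. The obstruction is the correlation between the dither and the ripple of the tracking controller. Odd frequencies reduce this correlation without any other change to the scheme, and shaped loops cancel its first-order part exactly.

We have not treated gains outside~\eqref{order}, non-integer ratios $\mu/\varepsilon$, different generating pairs in different coordinates, or generating functions that are singular at $J^*$. The corresponding exponents for systems that require iterated Lie brackets also remain to be found.

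\appendix
\section{Auxiliary results}

The first lemma is the standard Chen--Fliess expansion; see~\cite[Lemma~2]{GZ20}, where the remainder is given as a triple integral.

\begin{lemma}\label{lem_cf}
Let $f_i\in C^2(D;\R^n)$, and let $x(t)$ be a solution of~\eqref{sys} with continuous controls that stays in a compact set $K\subset D$ on $[t',t]$. Put $U_i(s)=\int_{t'}^su_i$. Then
$$
x(t)=x(t')+\sum_if_i(x(t'))U_i(t)+\sum_{i,j}L_{f_j}f_i(x(t'))\int_{t'}^tu_iU_j\,ds+O\Big(\Big(\int_{t'}^t\|u\|ds\Big)^3\Big),
$$
with a constant depending only on $K$ and the vector fields.
\end{lemma}

\begin{lemma}\label{lem_sum}
Let $k$ be balanced and $1/h\in\mathbb N$. Let $p,q$ be real linear combinations of $\cos2\pi k_js$ and $\sin2\pi k_js$, $j=1,\dots,n$, with coefficients bounded by $L$. Then
$$
\Big|h\sum_{l=0}^{1/h-1}p(lh)|q(lh)|^{1/2}\Big|\le C(k,L)\,h^{5/4}.
$$
\end{lemma}

\begin{proof}
Write $p|q|^{1/2}=G_1-G_2$, where
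$$
G_1=p\,(q^2+h)^{1/4},\qquad G_2=p\,\big((q^2+h)^{1/4}-|q|^{1/2}\big).
$$
The shift $s\mapsto s+2^{-v-1}$ changes the signs of $p$ and $q$. Hence $G_1$ and $G_2$ have zero mean.

The function $G_1$ is $1$-periodic and $G_1''=O(h^{-3/4})$. The error bound for the trapezoidal rule gives $h\sum_lG_1(lh)=O(h^{5/4})$.

The even function $a\mapsto(a^2+h)^{1/4}-|a|^{1/2}$ decreases from $h^{1/4}$ to $0$ on $[0,\infty)$. The interval $[0,1]$ splits into at most $2\max_jk_j+1$ intervals on which $q$ is monotone. Thus the total variation of $G_2$ on $[0,1]$ is $O(h^{1/4})$. A Riemann sum with step $h$ differs from the integral by at most $h$ times the total variation, so $h\sum_lG_2(lh)=O(h^{5/4})$.
\end{proof}

The next two lemmas show that the correlations described in Section~2.2 do not vanish. The first uses the classical symmetrization behind the Stroock--Varopoulos inequality. The second uses the injectivity of the cosine transform of non-even order (see~\cite{Kol05}), which we verify in the case needed.

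\begin{lemma}\label{lem_pos}
For every nonzero row vector $\ell\in\R^{1\times n}$ and every $y\in\mathcal Y$,
$$
\int_0^1\ell\,\partial_s\partial_yw(s,y)\,\sr{\ell w(s,y)}\,ds<0.
$$
\end{lemma}

\begin{proof}
Put $q=\ell w$ and $\tilde q=\ell\,{\rm diag}(k_1,\dots,k_n)\,w$. The function $q$ is not constant, since the $k_j$ are distinct and $r>0$. By~\eqref{outer},
$$
\ell\,\partial_s\partial_yw=\frac{r'}r\,\partial_sq-2\pi\phi'\tilde q.
$$
The product $\sr{q}\partial_sq$ is the derivative of a periodic function, and $\phi'>0$. It remains to prove that $\int_0^1\tilde q\,\sr{q}ds>0$.

Fej\'er's identity $\int_0^1\sin^2(\pi k_j\tau)/\sin^2(\pi\tau)\,d\tau=k_j$ yields
$$
\tilde q(s)=\int_0^1\frac{2q(s)-q(s+\tau)-q(s-\tau)}{4\sin^2\pi\tau}\,d\tau,
$$
with a bounded integrand. By periodicity,
$$
\int_0^1\tilde q\,\sr{q}ds=\int_0^1\!\!\int_0^1\frac{\big(q(s+\tau)-q(s)\big)\big(\sr{q(s+\tau)}-\sr{q(s)}\big)}{4\sin^2\pi\tau}\,ds\,d\tau.
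$$
This is positive because $a\mapsto\sr{a}$ is strictly increasing.
\end{proof}

\begin{lemma}\label{lem_res}
Let $k_i$ be divisible by a higher power of two than $k_j$. Then there are $y\in\mathcal Y$ and a unit vector $(\lambda_1,\lambda_2)$ such that
$$
\int_0^1\partial_yw_i(s,y)\,\big|\lambda_1w_i(s,y)+\lambda_2w_j(s,y)\big|^{1/2}ds\ne0.
$$
\end{lemma}

\begin{proof}
Write $k_i=n_0n_1$ and $k_j=n_0n_2$ with coprime $n_1,n_2$. Then $n_1$ is even and $n_2$ is odd. In the variable $\vartheta=2\pi n_0s+\phi/n_1$, the functions $w_i$, $w_j$, $\partial_yw_i$ are positive multiples of
$$
X=\sin n_1\vartheta,\qquad Y=\sin(n_2\vartheta+\psi_0),\qquad Z=r'\sin n_1\vartheta+r\phi'\cos n_1\vartheta,
$$
where $\psi_0=(1-n_2/n_1)\phi(y)$. As $y$ varies, $\psi_0$ covers an open interval.

We first choose $y$. Consider
$$
T(\psi_0)=\sum_{l=0}^{n_1-1}(-1)^l\big|\sin(\psi_0+\pi ln_2/n_1)\big|^{3/2}.
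$$
This function is analytic on each component of $\R\setminus(\pi/n_1)\mathbb Z$. At an endpoint of a component, exactly one of the sines vanishes, so $T''$ is unbounded near that point. Thus $T$ does not vanish identically on any interval. Fix $y$ such that $\psi_0\notin(\pi/n_1)\mathbb Z$ and $T(\psi_0)\ne0$. In particular, $X$ and $Y$ have no common zeros.

Suppose that the integral in the lemma vanishes for all $(\lambda_1,\lambda_2)$. Let $\Theta(\vartheta)\in\R/\pi\mathbb Z$ be the direction of the line spanned by $(X,Y)$. Let $\mathfrak m$ be the image under $\Theta$ of the signed measure $Z(X^2+Y^2)^{1/4}d\vartheta$ on $\R/2\pi\mathbb Z$. Our supposition says that the convolution of $\mathfrak m$ with $|\cos|^{1/2}$ is zero.

The Fourier coefficients $d_l=\int_{-\pi/2}^{\pi/2}\cos^{1/2}\tau\,\cos2l\tau\,d\tau$ satisfy
\begin{equation}\label{rec}
d_0>0,\qquad(4l+5)\,d_{l+1}=(1-4l)\,d_l,\qquad l\ge0,
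\end{equation}
as one sees by integrating the derivative of $\cos^{3/2}\tau\,\sin(2l+1)\tau$. None of them is zero. Hence all Fourier coefficients of $\mathfrak m$ vanish, and $\mathfrak m=0$. It follows that
$$
\int_{\{|X|\le t|Y|\}}Z\,(X^2+Y^2)^{1/4}d\vartheta=0\qquad\text{for every }t>0.
$$
For small $t$, the domain of integration consists of $2n_1$ intervals around the points $\vartheta_l=\pi l/n_1$. Their lengths are $2t|Y(\vartheta_l)|/n_1+o(t)$, and $Z(\vartheta_l)=(-1)^lr\phi'$. Since $n_1$ is even, the indices $l$ and $l+n_1$ give the same leading term. The integral is therefore $4t\,r\phi'\,T(\psi_0)/n_1+o(t)$, which is a contradiction.
\end{proof}

The last lemma provides the cost and a Chetaev function. Its second part is the usual construction for instability by linearization.

\begin{lemma}\label{lem_alg}
(i) Let $M\in\R^{n\times n}$, and let $Mp=0$, $M^\top p\ne0$ for some $p\in\R^n$. Then $MH$ has the eigenvalue $1$ for some $H=H^\top>0$.

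(ii) Let $B\in\R^{n\times n}$ have a positive eigenvalue. Then there are $c_0>0$ and a quadratic form $\Phi(\zeta)=\zeta^\top G\zeta$, positive at some point, such that
$$
\Phi\big(\zeta+\tau(B\zeta+e)\big)\ge(1+c_0\tau)\Phi(\zeta)
$$
whenever $\Phi(\zeta)\ge0$, $0<\tau\le c_0$, and $\|e\|\le c_0\|\zeta\|$.
\end{lemma}

\begin{proof}
(i) For $q=p+tM^\top p$ with a small $t>0$, we have $q^\top Mq=t\|M^\top p\|^2+O(t^2)>0$. Put $\zeta=Mq$ and
$$
H=\frac{qq^\top}{q^\top\zeta}+I-\frac{\zeta\zeta^\top}{\|\zeta\|^2}.
$$
Then $H>0$ and $H\zeta=q$, so $MH\zeta=\zeta$.

(ii) Let $B\zeta_*=\lambda_*\zeta_*$ with $\lambda_*>0$ and $\zeta_*\ne0$. Choose $\lambda_0\in(0,\lambda_*)$ so that no two eigenvalues of $B-\lambda_0I$, equal or not, have zero sum. Then the Lyapunov equation $B^\top G+GB=2\lambda_0G+I$ has a symmetric solution $G$. It satisfies $2(\lambda_*-\lambda_0)\Phi(\zeta_*)=\|\zeta_*\|^2>0$. Moreover,
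$$
\Phi\big(\zeta+\tau(B\zeta+e)\big)=(1+2\lambda_0\tau)\Phi(\zeta)+\tau\big(1+O(c_0)\big)\|\zeta\|^2.
$$
Any sufficiently small $c_0\le2\lambda_0$ has the required property.
\end{proof}

\section{Proofs of Theorems~\ref{thm_stab}--\ref{thm_acc}}

Steps 0--4 derive the map of the closed-loop system over one dither period. Steps 5--7 deduce the theorems from it.

\step{0}{Notations and properties of the loops.}

Put
$$
h=\frac\varepsilon\mu,\qquad\omega=\frac1{\gamma_1\mu},\qquad\theta=\gamma_1\varepsilon,\qquad A=\Big(\frac\varepsilon{\sqrt\mu}\Big)^{1/2},\qquad\eta=A+\sqrt\mu,\qquad s_l=lh.
$$
Condition~\eqref{order} with $c<1$ gives $0<\theta\le1$, $h\le\omega\le c$, and
\begin{equation}\label{small}
A^2=h\sqrt\mu,\qquad\eta\le2\min\{\sqrt c,\ \mu^{1/4},\ \varrho\},\qquad\eta^2\le2\sqrt\mu\,\varrho.
\end{equation}

Both families of loops vanish at $\tau=0$ and $\tau=1$. For any two members $X,Y$ of the family $\{P_\iota,Q_\iota\}_{\iota\in S_2}$, we have $\int_0^1XY'd\tau=0$, except for
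\begin{equation}\label{area}
\int_0^1P_\iota Q_\iota'\,d\tau=-\int_0^1Q_\iota P_\iota'\,d\tau=1.
\end{equation}
For~\eqref{sine}, this follows from the orthogonality of harmonics. For~\eqref{shaped}, it follows from the disjointness of the supports and integration by parts.

The denominator in~\eqref{shaped} is positive for every $h\in[0,1]$, because a nonzero function with compact support cannot solve a homogeneous linear differential equation with constant coefficients. By continuity in $h$, the shaped loops are bounded in $C^1$ uniformly in $h$. Integration by parts also shows that the shaped loops satisfy
\begin{equation}\label{notch}
P_\iota,\,Q_\iota\ \perp\ \cos2\pi k_jh\tau,\ \sin2\pi k_jh\tau\quad\text{in }L^2(0,1),\qquad j=1,\dots,n.
\end{equation}

Fix a closed ball $K_0\subset D$ centered at $x^*$ and a strictly larger concentric closed ball $K\subset D$. Put
$$
x_l=x(t_l),\qquad V_l=\frac{\xi(t_l)-x_l}{\omega\sqrt\mu},\qquad z_\nu=\xi(\nu\mu),\qquad\nu_0=\lceil\ln(1/\mu)\rceil.
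$$
We call $\nu$ \emph{admissible} if the solution exists on $[0,\nu\mu]$ and $z_0,\dots,z_\nu\in K_0$.

The constants in $O(\cdot)$ and the constants $C$ may depend on $K_0$, $K$, the system, the cost, and the fixed design data. They do not depend on $\mu,\gamma_1,\varepsilon,c,\nu,l$, or $x^0$. The number $c$ will be decreased finitely many times.

\step{1}{We describe the motion during one sampling interval.}

Define
$$
E(x,V,\tau)=\sum_{\iota\in S_2}\Big(\sr{\ell_\iota(x)V}P_\iota(\tau)f_{\iota_1}(x)+|\ell_\iota(x)V|^{1/2}Q_\iota(\tau)f_{\iota_2}(x)\Big).
$$
For $x\in K$ and bounded $V$, this function is bounded and H\"older continuous in $(x,V)$ with exponent $1/2$.

\begin{statement}\label{st1}
Let $c$ be small and $\nu$ admissible. Then the solution exists on $[0,(\nu+1)\mu]$. On this interval $x,\xi\in K$, $\dot\xi=O(\mu^{-1/2})$, $V_l=O(1)$, and $x-\xi=O(\eta)$. For $t_l<(\nu+1)\mu$,
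\begin{align}
x(t_l+\varepsilon\tau)&=x_l+A\,E(x_l,V_l,\tau)+O(A^2),\qquad\tau\in[0,1],\label{ripple}\\
V_{l+1}&=(1-\theta)V_l+\theta\Big(\frac1h\int_{s_l}^{s_{l+1}}w\big(s,J(x(\mu s))\big)ds+O(A)\Big).\label{filter}
\end{align}
\end{statement}

\begin{proof}
Let $L_w$ be the maximum of $\|w\|$ on $\R\times J(K)$. We have $V_0=0$. Suppose that $t_l<(\nu+1)\mu$, that $x,\xi\in K$ on $[0,t_l]$, and that $\|V_l\|\le L_w+1$. Then $\xi(t_l)$ is within $L_w\sqrt\mu$ of $K_0$, and $\|x_l-\xi(t_l)\|\le(L_w+1)\omega\sqrt\mu$.

By~\eqref{inner}, $\varepsilon a=A^2\mathcal F^{-1}(x_l)V_l$. Hence $\|u\|=O(A/\varepsilon)$ on $[t_l,t_{l+1})$. While $x$ stays in $K$ during this interval, it moves by $O(A)$, and $\xi$ moves by $O(A^2)$. For small $c$, neither can reach $\partial K$. So the solution extends to $t_{l+1}$, with $x-\xi=O(\eta)$.

Lemma~\ref{lem_cf} now gives~\eqref{ripple}. At $\tau=1$, the first-order term of the expansion is $\varepsilon\sum_{i\in S_1}a_if_i(x_l)$. By~\eqref{area}, the second-order term is $\varepsilon\sum_\iota a_\iota[f_{\iota_1},f_{\iota_2}](x_l)+O(A^3)$. Therefore
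$$
x_{l+1}=x_l+A^2V_l+O(A^3).
$$
Subtracting this from the increment of $\xi$ and using $A^2/(\omega\sqrt\mu)=\theta$, we obtain~\eqref{filter}. Its right-hand side is a convex combination. Thus $\|V_{l+1}\|\le L_w+1$ for small $c$, which completes the induction.
\end{proof}

Since $w(\cdot,J(z_\nu))$ has zero mean and $x(t)-z_\nu=O(\eta)$ on $[\nu\mu,(\nu+1)\mu]$, we have $z_{\nu+1}-z_\nu=O(\eta\sqrt\mu)$. By~\eqref{small}, $\nu_0\eta\to0$ as $\mu\to0$. Consequently, for small $c$, if $\overline{B_{\sqrt\mu}(x^0)}\subset K_0$, then all $\nu\le\nu_0$ are admissible and
\begin{equation}\label{trans}
\|z_\nu-x^0\|\le\sqrt\mu,\qquad0\le\nu\le\nu_0.
\end{equation}

\step{2}{We show that $V_l$ is close to a filtered copy of the dither.}

In Steps 2--4, $\nu\ge\nu_0$ is admissible, $z=z_\nu$, and $y=J(z)$. The index $l$ ranges over the $1/h$ values with $s_l\in[\nu,\nu+1)$.

\begin{statement}\label{st2}
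There is a function $W:\R\to\R^n$, whose $j$-th component is a linear combination of $\cos2\pi k_js$ and $\sin2\pi k_js$ with coefficients $O(1)$, such that
$$
V_l=W(s_l)+O(\eta),\qquad W(s)=w(s,y)+O(\omega).
$$
\end{statement}

\begin{proof}
Put $\mathcal K(\sigma)=(\theta/h)(1-\theta)^i$ for $\sigma\in[ih,(i+1)h)$, $i\ge0$, with the convention $0^0=1$. This is a probability density with mean at most $h/\theta=\omega$. Its tail satisfies
$$
\int_{s_l}^\infty\mathcal K(\sigma)\,d\sigma=(1-\theta)^l\le e^{-s_l/\omega}\le e^{-\nu_0}\le\mu.
$$
Define $W(s)=\int_0^\infty\mathcal K(\sigma)w(s-\sigma,y)\,d\sigma$. It has the stated form, and $W-w=O(\omega)$.

Solving~\eqref{filter} with $V_0=0$ gives
$$
V_l=\int_0^{s_l}\mathcal K(\sigma)\,w\big(s_l-\sigma,J(x(t_l-\mu\sigma))\big)d\sigma+O(A).
$$
By Statement~\ref{st1}, $\|x(t_l-\mu\sigma)-z\|\le C\eta(1+\sigma)$. Replacing the second argument of $w$ by $y$ therefore costs $O(\eta)$. Extending the integral to infinity costs $O(\mu)$.
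\end{proof}

\step{3}{We separate the gradient term from the effect of the ripple.}

Put $\psi(s)=\partial_yw(s,y)$. The map $x\mapsto w(s,J(x))$ has bounded second derivatives on $K$. Hence, for $s\in[\nu,\nu+1]$,
$$
w\big(s,J(x(\mu s))\big)=w(s,y)+\psi(s)\big(x(\mu s)-z\big)^\top\nabla J(z)+O(\eta^2).
$$
For $s=s_l+h\tau$, split $x(\mu s)-z$ into $\xi(t_l)-z$, $x_l-\xi(t_l)$, and $x(\mu s)-x_l$. Statement~\ref{st1} and the relation $A^2=h\sqrt\mu\le\omega\sqrt\mu$ give
\begin{equation}\label{split}
x(\mu s)-z=\sqrt\mu\int_\nu^sw(\sigma,y)\,d\sigma+A\,E(x_l,V_l,\tau)+O\big(\sqrt\mu\,(\omega+\eta)\big).
\end{equation}
Since the $k_j$ are distinct,
$$
\int_\nu^{\nu+1}\psi_i(s)\int_\nu^sw_j(\sigma,y)\,d\sigma\,ds=\delta_{ij}(g_1g_2'-g_1'g_2)=-\gamma_2\delta_{ij}.
$$
We insert these formulas into $z_{\nu+1}-z=\sqrt\mu\int_\nu^{\nu+1}w(s,J(x(\mu s)))\,ds$ and use~\eqref{small}. This gives the following result.

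\begin{statement}\label{st3}
Let $\Lambda_0=A/\sqrt\mu=(\varepsilon/\mu^{3/2})^{1/2}$. Then
$$
z_{\nu+1}=z+\mu\big(-\gamma_2I+\Lambda_0\mathcal M+O(\omega+\eta)\big)\nabla J(z)+O(\mu\varrho),
$$
where
$$
\mathcal M=h\sum_l\int_0^1\psi(s_l+h\tau)\,E(x_l,V_l,\tau)^\top d\tau.
$$
\end{statement}

\step{4}{We compute the matrix $\mathcal M$.}

Put $\Lambda_1=h\Lambda_0=(\varepsilon/\mu^{7/6})^{3/2}$. Define the following continuous functions on $D\times\mathcal Y$, which do not depend on the cost:
\begin{equation}\label{M}
\begin{aligned}
M_0(z,y)&=\sum_{\iota\in S_2}b_\iota^0f_{\iota_2}(z)^\top,&b_\iota^0&=\frac1{(\pi\kappa_\iota)^{1/2}}\int_0^1\partial_yw\,|\ell_\iota(z)w|^{1/2}ds,\\
M_1(z,y)&=\sum_{\iota\in S_2}b_\iota^1f_{\iota_1}(z)^\top,&b_\iota^1&=-\frac1{2(\pi\kappa_\iota)^{3/2}}\int_0^1\partial_s\partial_yw\,\sr{\ell_\iota(z)w}ds.
\end{aligned}
\end{equation}

\begin{statement}\label{st4}
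For small $c$ and every admissible $\nu\ge\nu_0$,
\begin{equation}\label{final}
z_{\nu+1}=z_\nu+\mu\Big(-\gamma_2I+\Lambda M\big(z_\nu,J(z_\nu)\big)+\Delta_\nu\Big)\nabla J(z_\nu)+O(\mu\varrho),
\end{equation}
where one may take:
\begin{itemize}
\item[(i)] $\Lambda=\Lambda_0$, $M=M_0$, $\Delta_\nu=O\big(c^{1/4}(1+\Lambda)\big)$ for the loops~\eqref{sine} and any $k$;
\item[(ii)] $\Lambda=\Lambda_1$, $M=M_1$, $\Delta_\nu=O\big(c^{1/4}(1+\Lambda)+\Lambda^{1/2}\big)$ for the loops~\eqref{sine} and balanced $k$;
\item[(iii)] $\Lambda=0$, $M=0$, $\Delta_\nu=O(c^{1/2})$ for the loops~\eqref{shaped} and any $k$.
\end{itemize}
\end{statement}

\begin{proof}
In case (iii), every integral in the definition of $\mathcal M$ vanishes by~\eqref{notch}, and the claim follows from Statement~\ref{st3}.

Consider the loops~\eqref{sine}. Statement~\ref{st2}, the bound $x_l-z=O(\eta)$, and the H\"older continuity of $E$ give
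\begin{equation}\label{frozen}
\mathcal M=\sum_{\iota\in S_2}\big(\mathcal P_\iota f_{\iota_1}(z)^\top+\mathcal Q_\iota f_{\iota_2}(z)^\top\big)+O(\eta^{1/2}),
\end{equation}
where $q_\iota=\ell_\iota(z)W$ and
$$
\begin{aligned}
\mathcal P_\iota&=h\sum_l\sr{q_\iota(s_l)}\int_0^1\psi(s_l+h\tau)P_\iota(\tau)\,d\tau,\\
\mathcal Q_\iota&=h\sum_l|q_\iota(s_l)|^{1/2}\int_0^1\psi(s_l+h\tau)Q_\iota(\tau)\,d\tau.
\end{aligned}
$$
The relevant moments are
$$
\int_0^1P_\iota\,d\tau=0,\qquad\int_0^1\tau P_\iota\,d\tau=-\frac1{2(\pi\kappa_\iota)^{3/2}},\qquad\int_0^1Q_\iota\,d\tau=\frac1{(\pi\kappa_\iota)^{1/2}}.
$$
Expand $\psi(s_l+h\tau)=\psi(s_l)+h\tau\psi'(s_l)+O(h^2)$. Then replace $W$ by $w(\cdot,y)$, and replace the Riemann sums of the resulting H\"older continuous functions by integrals. Since $h\le\omega$, we obtain
\begin{equation}\label{PQ}
\mathcal P_\iota=h\big(b_\iota^1+O(\omega^{1/2})\big),\qquad\mathcal Q_\iota=b_\iota^0+O(\omega^{1/2}).
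\end{equation}
Thus $\mathcal M=M_0+O(c^{1/4})$, which proves (i).

Now let $k$ be balanced. Apply Lemma~\ref{lem_sum} with $q=q_\iota$ and with $p$ equal to each component of $\int_0^1\psi(s+h\tau)Q_\iota(\tau)\,d\tau$. It gives $\mathcal Q_\iota=O(h^{5/4})$. By~\eqref{frozen} and~\eqref{PQ},
$$
\Lambda_0\mathcal M=\Lambda_1\big(M_1+O(c^{1/4})\big)+O(\Lambda_0\eta^{1/2}).
$$
If $\Lambda_0\le1$, the last term is $O(c^{1/4})$. If $\Lambda_0>1$, then $\eta\le2A$. Since $\Lambda_0A=h$, we get $\Lambda_0^2\eta\le2\Lambda_0h=2\Lambda_1$. This proves (ii).
\end{proof}

\step{5}{Proof of Theorem~\ref{thm_stab}.}

Choose $\delta'$ with $\delta<\delta'<\sqrt{\sigma_1/\sigma_2}\,{\rm dist}(x^*,\partial D)$, and let $K_0$ have radius $\delta'\sqrt{\sigma_2/\sigma_1}$. By (A2),
$$
\overline{B_{\delta'}(x^*)}\subseteq\mathcal L=\{x\in D:J(x)-J^*\le\sigma_2\delta'^2\}\subseteq K_0.
$$
For small $c$, \eqref{trans} shows that $z_\nu\in\mathcal L$ for $\nu\le\nu_0$.

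We use case (i) of Statement~\ref{st4} for sinusoidal loops with unbalanced $k$, case (ii) for sinusoidal loops with balanced $k$, and case (iii) for shaped loops. In each case the hypotheses give $\Lambda\le c^{1/2}$. So $\|\Lambda M+\Delta_\nu\|\le\gamma_2/4$ for small $c$.

Put $J_\nu=J(z_\nu)-J^*$. For admissible $\nu\ge\nu_0$, Taylor's formula on $K$, Young's inequality, and (A2) yield
$$
\begin{aligned}
J_{\nu+1}&\le J_\nu-\tfrac34\mu\gamma_2\|\nabla J(z_\nu)\|^2+C\mu\varrho\|\nabla J(z_\nu)\|+C\mu^2\big(\|\nabla J(z_\nu)\|^2+\varrho^2\big)\\
&\le J_\nu-\tfrac12\mu\gamma_2\|\nabla J(z_\nu)\|^2+C\mu\varrho^2\ \le\ (1-2\lambda\mu)J_\nu+C\mu\varrho^2.
\end{aligned}
$$
For small $c$, this shows that $z_\nu\in\mathcal L$ implies $z_{\nu+1}\in\mathcal L$. Hence every $\nu$ is admissible. Iterating the inequality and using~\eqref{trans}, we obtain for all $\nu\ge0$
$$
\|z_\nu-x^*\|\le\sqrt{\sigma_2/\sigma_1}\,\big(\|x^0-x^*\|+\sqrt\mu\big)e^{-\lambda\mu(\nu-\nu_0)}+C\varrho.
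$$
Finally, $\|x(t)-z_\nu\|=O(\eta)=O(\varrho)$ on $[\nu\mu,(\nu+1)\mu]$, and $e^{\lambda\mu(\nu_0+1)}\le2$ for small $c$. This gives~\eqref{decay}.\qed

\step{6}{Proof of Theorem~\ref{thm_unst}.}

We first check the hypothesis of Lemma~\ref{lem_alg}(i) for $M^*=M(x^*,J^*)$.

In case (a), take $M=M_1$ and $\Lambda=\Lambda_1$. Let $\iota\in S_2$ be a pair whose first entry is not the first entry of any other pair, and put $p=\ell_\iota(x^*)^\top$. Since $S_1=\{1,\dots,m\}$, all $f_i(x^*)$ are orthogonal to $p$. Hence $M^*p=0$. The vector $M^{*\top}p$ is a linear combination of the independent vectors $f_i(x^*)$. The coefficient of $f_{\iota_1}(x^*)$ is $\ell_\iota(x^*)b_\iota^1$, which is positive by Lemma~\ref{lem_pos}. Hence $M^{*\top}p\ne0$.

In case (b), take $M=M_0$ and $\Lambda=\Lambda_0$. For system~\eqref{uni}, the matrix $\mathcal F$ is orthogonal, $f_2=e_o$, and
$$
\ell_{12}(x)^\top=[f_1,f_2](x)=e_i\sin x_o-e_j\cos x_o.
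$$
By Lemma~\ref{lem_res}, we can choose $J^*$ and $x_o^*$ so that $e_i^\top b_{12}^0\ne0$. The other coordinates of $x^*$ are arbitrary. Then $M^*=b_{12}^0e_o^\top$, and $p=e_i$ has the required properties.

In both cases, Lemma~\ref{lem_alg}(i) provides a cost~\eqref{quad} such that $B=M^*H$ has a positive eigenvalue. The remaining argument uses only this property. Take $\Phi$, $G$, and $c_0$ from Lemma~\ref{lem_alg}(ii), fix $K_0$, and put $\zeta_\nu=z_\nu-x^*$.

The condition $\varepsilon\ge\mu^{\alpha(k)}/c$ gives $\Lambda\ge c^{-1/2}$. Also $\mu\Lambda\le A\sqrt\mu\le c$. Since $\nabla J(z_\nu)=H\zeta_\nu$, formula~\eqref{final} becomes
$$
\begin{aligned}
\zeta_{\nu+1}&=\zeta_\nu+\mu\Lambda\,(B\zeta_\nu+\tilde e_\nu),\\
\|\tilde e_\nu\|&\le C\big(\|M(z_\nu,J(z_\nu))-M^*\|+c^{1/4}\big)\|\zeta_\nu\|+Cc^{1/2}\varrho.
\end{aligned}
$$
By the continuity of $M$, we can choose $R>0$ with $\overline{B_{2R}(x^*)}\subset K_0$, and then $c\le\min\{c_0,R^2\}$, so that $\|\tilde e_\nu\|\le c_0\|\zeta_\nu\|$ whenever $\varrho\le\|\zeta_\nu\|\le2R$. The inequality $\Phi(\zeta_\nu)\ge\|G\|\varrho^2$ implies $\|\zeta_\nu\|\ge\varrho$. Thus, for admissible $\nu\ge\nu_0$,
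\begin{equation}\label{grow}
\Phi(\zeta_\nu)\ge\|G\|\varrho^2,\quad\|\zeta_\nu\|\le2R\quad\Longrightarrow\quad\Phi(\zeta_{\nu+1})\ge(1+c_0\mu\Lambda)\Phi(\zeta_\nu).
\end{equation}

Choose $c_2>0$ such that the open cone $\mathcal C=\{\zeta:\Phi(\zeta)>c_2\|\zeta\|^2\}$ is nonempty. Let $\zeta_0\in\mathcal C$ and $C_*\varrho\le\|\zeta_0\|\le R$. By~\eqref{trans}, $\nu_0$ is admissible, $\|\zeta_{\nu_0}\|\le2R$, and $\|\zeta_{\nu_0}-\zeta_0\|\le\varrho$. Therefore
$$
\Phi(\zeta_{\nu_0})\ge c_2\|\zeta_0\|^2-\|G\|\big(2\varrho\|\zeta_0\|+\varrho^2\big)\ge\|G\|\varrho^2,
$$
provided that the constant $C_*$ is large enough.

By~\eqref{grow}, $\Phi(\zeta_\nu)$ grows geometrically as long as $\|\zeta_\nu\|\le2R$. So there is a first $\nu$ with $\|\zeta_\nu\|>2R$. The index $\nu-1$ is admissible, and Statement~\ref{st1} gives $\|x(\nu\mu)-x^*\|>2R-C\eta>R$ for small $c$.\qed

\step{7}{Proof of Theorem~\ref{thm_acc}.}

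Let $K_0$ have radius larger than $R$. Since $x(t)\in\overline{B_R(x^*)}$, the bound $x-\xi=O(\eta)$ shows inductively that every $\nu$ is admissible for small $c$. Fix $\nu\ge\nu_0$, and let $\mathcal D_\nu$ be the diameter of $\{x(t):\nu\mu\le t\le(\nu+1)\mu\}$. Below, $c'$ denotes positive constants that do not depend on the parameters, on $\nu$, or on $c$.

The function $r$ is bounded away from zero on $J(K)$. Hence the function $s\mapsto\int_\nu^sw_1(\sigma,y)\,d\sigma$ has oscillation at least $c'$ over a period. We use~\eqref{split} at the points $s_l$, where $E=0$. These points have spacing $h\le c$, so $\mathcal D_\nu\ge c'\sqrt\mu$ for small $c$.

The set $S_2$ is nonempty because $m<n$. For $\iota\in S_2$,
$$
\int_0^1|\ell_\iota(z)w(s,y)|^2ds\ge2\pi r(y)^2\|\ell_\iota(z)\|^2\ge c'.
$$
By Statement~\ref{st2}, $|\ell_\iota(x_l)V_l|\ge c'$ for some $l$ with $s_l\in[\nu,\nu+1)$, if $c$ is small. The loop $P_\iota$ is orthogonal to all other functions in~\eqref{sine}, so
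$$
\int_0^1E(x_l,V_l,\tau)P_\iota(\tau)\,d\tau=\frac{\sr{\ell_\iota(x_l)V_l}}{2\pi\kappa_\iota}\,f_{\iota_1}(x_l).
$$
The field $f_{\iota_1}$ has no zeros in $K$. Thus $\max_\tau\|E(x_l,V_l,\tau)\|\ge c'$, and~\eqref{ripple} gives $\mathcal D_\nu\ge c'A$ for small $c$. Combining the two bounds, we obtain
$$
\mathcal D_\nu\ge c'\max\{A,\sqrt\mu\}\ge c'\big(A^2\sqrt\mu\big)^{1/3}=c'\varepsilon^{1/3}.
$$
Each period with $\nu\ge\nu_0$ contains a time at which $\|x(t)-x^*\|\ge\mathcal D_\nu/2$. This proves the lower bound.

For the converse, let $c$ be the constant from Theorem~\ref{thm_stab}, and take
$$
\gamma_1=1/\varepsilon,\qquad\mu=\varepsilon\big\lceil c^{-2/3}\varepsilon^{-1/3}\big\rceil.
$$
For small $\varepsilon$, condition~\eqref{order} holds, $\varepsilon\le c\mu^{3/2}\le c\mu^{\alpha(k)}$, and $\varrho=O(\varepsilon^{1/3})$.\qed

\end{document}
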